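\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Risk}{\mathcal R}

\title{Why Can Shallow Neural Networks Be Slow to Train?\\ An elementary proof with an explicit target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Wojtowytsch and E that, for some Lipschitz target function, mean field training of a two-layer network on empirical or population risk cannot reduce population risk at a polynomial rate better than $t^{-4/(d-2)}$. Our target is an explicit cosine series, and we bound the error from below by integrating it against $e^{i\lambda|x|^2}$. One estimate for a Fresnel integral replaces the Rademacher complexity bounds, the transport estimates for empirical measures and the inductive construction of the original proof. The argument covers every Lipschitz activation function and yields a lower bound at all large times.
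\end{abstract}

\section{Introduction}

Two-layer neural networks approximate certain classes of functions at a rate which does not depend on the dimension \cite{barron}. Wojtowytsch and E \cite{WE} showed that training them by gradient flow can nevertheless be very slow in high dimension when the target is merely Lipschitz-continuous. Their argument has a dynamic part, which says that the parameters grow slowly, and a static part, which says that some Lipschitz function is far from all networks with moderate parameters. Nearly all of the difficulty lies in the static part, which is proved in a separate article \cite{EW}. Here we prove both parts, the second by integration by parts and one-dimensional Fourier series.

Let $Q=[0,1]^d$ and let $\sigma:\R\to\R$ be an activation function. The mean field network with parameters $\Theta=\{(a_i,w_i,b_i)\}_{i=1}^m$ is
\[
f_\Theta(x)=\frac1m\sum_{i=1}^m a_i\,\sigma(w_i^Tx+b_i).
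\]
Its population risk and its empirical risk for a target $f^*$ and data $x_1,\dots,x_n\in Q$ are
\[
\Risk(\Theta)=\frac12\int_Q(f_\Theta-f^*)^2(x)\dx,\qquad
\Risk_n(\Theta)=\frac1{2n}\sum_{i=1}^n(f_\Theta-f^*)^2(x_i).
\]
We allow arbitrary data points, so every realization of an iid uniform sample is covered. Our target function is
\begin{equation}\label{eq target}
f^*(x)=\frac1{4d}\sum_{j=1}^\infty\frac{\cos\big(2^j|x|^2\big)}{j^2\,2^j}.
\end{equation}
The series and its termwise gradient converge uniformly on $Q$, where $|f^*|\leq1$ and $|\nabla f^*|_{\ell^1}\leq\frac12\sum_j j^{-2}<1$. Hence \emph{both the $L^\infty$-norm and the Lipschitz constant of $f^*$ are at most $1$}.

\begin{theorem}\label{theorem finite}
Let $d\geq3$, let $\sigma$ be Lipschitz-continuous and let $f^*$ be given by \eqref{eq target}. If $\Theta_t$ is a gradient flow of $\Risk$ or of $\Risk_n$, then $\lim_{t\to\infty}t^\gamma\,\Risk(\Theta_t)=\infty$ for every $\gamma>\frac4{d-2}$.
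\end{theorem}

We deduce this from a statement which also allows infinite width. Write $\theta=(a,w,b)\in\R^{d+2}$ and $\phi(\theta,x)=a\,\sigma(w^Tx+b)$. For $\mu$ in the space $\mathcal P_2$ of probability measures on $\R^{d+2}$ with finite second moment, set
\[
f_\mu(x)=\int\phi(\theta,x)\,\mu(\d\theta),\qquad N(\mu)=\int|\theta|^2\,\mu(\d\theta),
\]
and define $\Risk(\mu)$ and $\Risk_n(\mu)$ as above, with $f_\mu$ in place of $f_\Theta$.

\begin{theorem}\label{theorem main}
Let $d\geq3$, let $\sigma$ be Lipschitz-continuous and let $f^*$ be given by \eqref{eq target}. If $\mu_t$ is a $2$-Wasserstein gradient flow of $\Risk$ or of $\Risk_n$, then
\[
\Risk(\mu_t)\geq c\,\big(t\,\log^dt\big)^{-\frac4{d-2}}\qquad\text{for all }t\geq2,
\]
where $c>0$ depends only on $d$, $\sigma$ and $N(\mu_0)$. In particular, $\lim_{t\to\infty}t^\gamma\,\Risk(\mu_t)=\infty$ for every $\gamma>\frac4{d-2}$.
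\end{theorem}

These statements contain Theorems 1 and 2 of \cite{WE}, which assert that the upper limit is infinite for some target function. The condition $d\geq3$ is implicit there.

After a review of earlier work, Section \ref{section background} proves the dynamic estimate and the static estimate. The new argument is in Section \ref{section slow}. We combine the two estimates in Section \ref{section curse} and comment on the scope of the method in Section \ref{section discussion}.

\subsection{Previous Work}

The description of training by a Wasserstein gradient flow goes back to \cite{CB,MMN,RVE,SS}. The plan of combining a moment bound with a slow approximation result is that of \cite{WE}. The moment bound is \cite[Lemma 3.3]{Woj}, and we include its standard proof for completeness.

The slow approximation result of \cite{EW} is proved in three stages. First, quadrature rules are formed by averaging over small random balls. They are shown to be accurate on networks, by a Rademacher complexity estimate, and to be bounded on $L^2$. Second, a lower bound on the $1$-Wasserstein distance between Lebesgue measure and empirical measures shows that each rule is inaccurate on some Lipschitz function. Third, these functions are summed along super-exponentially separated scales with inductively chosen signs. Na and Yang \cite{NY} develop this scheme further to treat $C^r$ targets. None of the three stages is needed below.

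For ReLU activation, sharper approximation results are known. The worst-case rate over H\"older classes is determined up to logarithms in \cite{YZ}, building on \cite{bach}, by means of spherical harmonics and pseudo-dimension. The preprint \cite{depth} obtains a single target which is hard for shallow ReLU networks at every large norm budget. It sums randomly chosen elements of packings over dyadic scales and applies the Borel--Cantelli lemma. Our target is also a dyadic sum, but it is deterministic and serves for all Lipschitz activations.

The tools which we use are classical. Lemma \ref{lemma fresnel} is the quadratic case of van der Corput's lemma. The proof of Lemma \ref{lemma network} contains the Lipschitz case of Bernstein's theorem on absolutely convergent Fourier series. Series with non-linear phases, going back to Hardy and Littlewood, are the usual examples for the sharpness of that theorem, and \eqref{eq target} is in their spirit; see \cite[Chapters V and VI]{zygmund}. Eldan and Shamir \cite{ES} obtained lower bounds on network width from the observation that an oscillating radial function has frequencies in all directions, whereas those of a neuron lie on a line. Our contribution is to notice that a quadratic phase reduces this idea to a product of one-dimensional integrals, and that this suffices for the full theorem of \cite{WE}.

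\section{Background}\label{section background}

From now on, $L$ is the Lipschitz constant of $\sigma$, and $C$ denotes constants which depend only on $d$ and $\sigma$.

\subsection{Wasserstein Gradient Flows}\label{section flows}

Let $\P$ be Lebesgue measure on $Q$ or the empirical measure of the data, so that $\Risk_\P(\mu)=\frac12\int(f_\mu-f^*)^2\,\d\P$ is the functional used for training. A $2$-Wasserstein gradient flow of $\Risk_\P$ is a continuous curve $(\mu_t)_{t\geq0}$ in $\mathcal P_2$ which is a distributional solution of
\begin{equation}\label{eq flow}
\dot\mu_t+\operatorname{div}(\mu_t\,v_t)=0,\qquad v_t(\theta)=-\int(f_{\mu_t}-f^*)(x)\,\nabla_\theta\phi(\theta,x)\,\P(\d x).
\end{equation}
On the null set where $\sigma$ is not differentiable, any bounded Borel choice of $\sigma'$ may be used. As in \cite{WE}, the theorems concern any given flow, and existence is not at issue. For $x\in Q$ we have
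\begin{equation}\label{eq growth}
|\phi(\theta,x)|\leq C\,(1+|\theta|^2),\qquad|\nabla_\theta\phi(\theta,x)|\leq C\,(1+|\theta|).
\end{equation}
Thus on a bounded time interval $[0,T]$, the functions $f_{\mu_t}$ are uniformly bounded and $|v_t(\theta)|$ is at most a multiple of $1+|\theta|$.

It is convenient to follow a single neuron. The superposition principle \cite[Theorem 8.2.1]{AGS} states that if $\mu_t$ is a narrowly continuous solution of a continuity equation with $\int_0^T\!\int|v_t|^2\,\d\mu_t\,\d t<\infty$, then there is a random absolutely continuous path $(\theta_t)_{t\in[0,T]}$ such that
\begin{equation}\label{eq path}
\theta_t\text{ has law }\mu_t\text{ for all }t,\qquad\dot\theta_t=v_t(\theta_t)\text{ for almost all }t.
\end{equation}
For a finite network, this is just the trajectory of a uniformly chosen neuron.

\subsection{Growth of Second Moments}

\begin{lemma}\label{lemma moment}
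A gradient flow of $\Risk_\P$ satisfies $N(\mu_T)\leq2\,N(\mu_0)+2\,T\,\Risk_\P(\mu_0)$ for all $T\geq0$.
\end{lemma}

\begin{proof}
The chain rule $(\sigma\circ z)'=\sigma'(z)\,z'$ holds almost everywhere when $\sigma$ is Lipschitz and $z$ is absolutely continuous, since $z'=0$ almost everywhere on the preimage of a null set \cite{SV}. Together with \eqref{eq flow} and \eqref{eq path}, it gives
\[
\Risk_\P(\mu_0)-\Risk_\P(\mu_T)=-\int_0^T\!\!\int(f_{\mu_t}-f^*)(x)\;\E\big[\nabla_\theta\phi(\theta_t,x)\cdot\dot\theta_t\big]\,\P(\d x)\,\d t=\E\int_0^T|\dot\theta_t|^2\,\d t.
\]
Fubini's theorem applies because the integrands are bounded by a multiple of $1+|\theta_t|^2$. Now take expectations in $|\theta_T|^2\leq2\,|\theta_0|^2+2\,T\int_0^T|\dot\theta_t|^2\,\d t$ and use $\Risk_\P(\mu_T)\geq0$.
\end{proof}

\subsection{Slow Approximation in High Dimension}\label{section slow}

We distinguish $f^*$ from networks by the linear functionals
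\[
I_\lambda(f)=\int_Qf(x)\,e^{i\lambda|x|^2}\dx,\qquad\lambda\in\R.
\]
They are small on plane waves, uniformly in the frequency.

\begin{lemma}\label{lemma fresnel}
For all $\lambda\neq0$ and $\xi\in\R^d$, we have $\big|I_\lambda\big(e^{i\xi^Tx}\big)\big|\leq4^d\,|\lambda|^{-d/2}$.
\end{lemma}

\begin{proof}
For $0<\alpha\leq\beta$, integration by parts gives
\begin{equation}\label{eq parts}
\left|\int_\alpha^\beta e^{iy^2}\,\d y\right|=\left|\bigg[\frac{e^{iy^2}}{2iy}\bigg]_\alpha^\beta+\int_\alpha^\beta\frac{e^{iy^2}}{2iy^2}\,\d y\right|\leq\frac1\alpha.
\end{equation}
Splitting at $\pm1$, we see that the integral of $e^{iy^2}$ over any bounded interval has modulus at most $1+2+1=4$. By complex conjugation, we may assume that $\lambda>0$. The integral in the lemma is the product of the $d$ integrals $\int_0^1e^{i(\lambda s^2+\xi_ls)}\,\d s$, and the substitution $y=\sqrt\lambda\,s+\xi_l/(2\sqrt\lambda)$ bounds each of them by $4\,\lambda^{-1/2}$ in modulus.
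\end{proof}

A neuron is an absolutely convergent sum of plane waves, so networks inherit this bound.

\begin{lemma}\label{lemma network}
For all $\lambda>0$ and $\mu\in\mathcal P_2$, we have $|I_\lambda(f_\mu)|\leq C\,\big(1+N(\mu)\big)\,\lambda^{-d/2}$.
\end{lemma}

\begin{proof}
Fix $\theta=(a,w,b)$ and write $w=\rho u$ with $\rho\geq0$ and $|u|_{\ell^1}=1$. The function
\[
h(s)=\sigma\big(\rho\,\arcsin(\sin s)+b\big)
\]
is $2\pi$-periodic and $L\rho$-Lipschitz, and it equals $\sigma(\rho s+b)$ for $|s|\leq1$. Its Fourier coefficients $c_\nu$ satisfy $|c_0|\leq\sup|h|\leq|\sigma(0)|+L|b|+2L\rho$. By the Cauchy--Schwarz inequality and Parseval's identity for $h'$,
\begin{equation}\label{eq bernstein}
\sum_{\nu\neq0}|c_\nu|\leq\Big(\sum_{\nu\neq0}\nu^{-2}\Big)^{1/2}\Big(\sum_{\nu\neq0}\nu^2|c_\nu|^2\Big)^{1/2}\leq2L\rho.
\end{equation}
Hence the Fourier series converges uniformly to $h$. Since $|u^Tx|\leq1$ on $Q$, we have $\phi(\theta,x)=a\sum_\nu c_\nu\,e^{i\nu u^Tx}$ there. Lemma \ref{lemma fresnel} yields
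\[
\big|I_\lambda\big(\phi(\theta,\cdot)\big)\big|\leq4^d\,\lambda^{-d/2}\,|a|\,\big(|\sigma(0)|+L|b|+4L|w|_{\ell^1}\big)\leq C\,(1+|\theta|^2)\,\lambda^{-d/2},
\]
and it remains to integrate with respect to $\mu$.
\end{proof}

The target, in contrast, resonates with $I_\lambda$ whenever $\lambda$ is a power of two.

\begin{theorem}\label{theorem slow}
For all $\mu\in\mathcal P_2$ and all integers $k\geq1$,
\[
\|f^*-f_\mu\|_{L^2(Q)}\geq\frac1{8d\,k^2\,2^k}-C\,\big(1+N(\mu)\big)\,2^{-kd/2}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=2^k$. Writing the cosines in \eqref{eq target} as exponentials, we get
\[
I_\lambda(f^*)=\frac1{8d}\sum_{j=1}^\infty\frac{I_{\lambda+2^j}(1)+I_{\lambda-2^j}(1)}{j^2\,2^j}.
\]
The index $\lambda-2^k$ vanishes, and $I_0(1)=1$. All other indices $\lambda\pm2^j$ have modulus at least $\lambda/2$. Lemma \ref{lemma fresnel} with $\xi=0$ therefore shows that
\[
|I_\lambda(f^*)|\geq\frac1{8d\,k^2\,2^k}-C\,\lambda^{-d/2}.
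\]
Since $\|f^*-f_\mu\|_{L^2(Q)}\geq|I_\lambda(f^*-f_\mu)|\geq|I_\lambda(f^*)|-|I_\lambda(f_\mu)|$, Lemma \ref{lemma network} completes the proof.
\end{proof}

\section{A Dynamic Curse of Dimensionality}\label{section curse}

\begin{proof}[Proof of Theorem \ref{theorem main}]
By \eqref{eq growth}, we have $\Risk_\P(\mu_0)\leq C\,(1+N(\mu_0))^2$ for either choice of $\P$. Lemma \ref{lemma moment} and Theorem \ref{theorem slow} thus give a constant $A\geq1$, depending only on $d$, $\sigma$ and $N(\mu_0)$, such that
\begin{equation}\label{eq two terms}
\sqrt{2\,\Risk(\mu_t)}\geq\frac1{8d\,k^2\,2^k}-A\,t\,2^{-kd/2}\qquad\text{for all }t\geq2,\ k\geq1.
\end{equation}
Let $k$ be the least positive integer for which the second term is at most half of the first, that is, for which $2^{k(d-2)/2}\geq16\,dA\,t\,k^2$. It exists because $d\geq3$. By minimality (or trivially, if $k=1$), we have $2^{(k-1)(d-2)/2}\leq16\,dA\,t\,k^2$. Up to constants depending on $d$ and $A$, this says that $2^k\lesssim(t\,k^2)^{2/(d-2)}$, and taking logarithms gives $k\lesssim\log t$. Consequently
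\[
\sqrt{2\,\Risk(\mu_t)}\geq\frac1{16d\,k^2\,2^k}\gtrsim\big(t\,k^d\big)^{-\frac2{d-2}}\gtrsim\big(t\,\log^dt\big)^{-\frac2{d-2}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem finite}]
Let $\mu_t$ be the empirical measure of the $m$ neurons of $\Theta_{mt}$. The change of time cancels the factor $1/m$ in $f_\Theta$, so each neuron moves with the velocity $v_t$ of \eqref{eq flow}. Thus $\mu_t$ solves \eqref{eq flow}, and Theorem \ref{theorem main} applies to $\Risk(\Theta_t)=\Risk(\mu_{t/m})$.
\end{proof}

This completes the proofs. Two small variations give further results.

\begin{remark}[A better exponent]
The exponent improves if the center of the phase lies outside the cube. Replace $|x|^2$ by $|x+(1,\dots,1)|^2$ in $I_\lambda$ and in \eqref{eq target}, and replace $4d$ by $8d$ to keep $f^*$ $1$-Lipschitz. Lemma \ref{lemma fresnel} still holds, now with the substitution $y=\sqrt\lambda\,(s+1)+\xi_l/(2\sqrt\lambda)$. If $|\xi|_{\ell^\infty}\leq\lambda$, then $y\geq\sqrt\lambda/2$, and \eqref{eq parts} gives the better bound $(2/\lambda)^d$. For $\lambda=2^k$, this bound applies to the modes $|\nu|\leq\lambda$ in Lemma \ref{lemma network}. The other modes satisfy $\sum_{|\nu|>\lambda}|c_\nu|\leq L\rho\sqrt{2/\lambda}$, as in \eqref{eq bernstein}. The error terms in $I_\lambda(f^*)$ have $\xi=0$, so their sum is $O(\lambda^{-d})$. Hence \eqref{eq two terms} holds with the first term halved and with $2^{-k(d+1)/2}$ in the second. For this target and all $d\geq2$, the same choice of scale gives
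\[
\Risk(\mu_t)\geq c\,\big(t\,\log^{d+1}t\big)^{-\frac4{d-1}}\qquad\text{for all }t\geq2.
\]
\end{remark}

\begin{remark}[Smoother targets]
Let $1\leq r<d/2$ be an integer and replace the denominators $j^2\,2^j$ in \eqref{eq target} by $j^2\,2^{rj}$. Then $f^*\in C^r(Q)$, and \eqref{eq two terms} holds with $2^{rk}$ in place of $2^k$ in the first term. Choosing $k$ by the same rule gives $\Risk(\mu_t)\geq c\,(t^r\log^dt)^{-4/(d-2r)}$. This recovers the exponent $\frac{4r}{d-2r}$ of \cite{NY} for Lipschitz activations.
\end{remark}

\section{Discussion}\label{section discussion}

The proof compares two numbers. At a dyadic frequency $\lambda$, the correlation of the target with $e^{i\lambda|x|^2}$ is of order $\lambda^{-1}$, up to a logarithm. That of the network at time $t$ is at most of order $t\,\lambda^{-d/2}$. The network therefore cannot resolve this part of the target before a time of about $\lambda^{(d-2)/2}$, and until then the risk is at least about $\lambda^{-2}$.

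\subsection{Interpretation}

Near a point $x$, the function $e^{i\lambda|x|^2}$ oscillates with frequency $2\lambda x$. Its unit $L^2$-mass is thus spread over a region of volume about $\lambda^d$ in frequency space, which explains the factor $\lambda^{-d/2}$. Random signs on $\lambda^d$ small cells would produce the same square root cancellation, and this is the role of the Monte-Carlo rate in \cite{EW}. The quadratic phase has the additional property that a product of two test functions is again a test function. For this reason Lemma \ref{lemma fresnel} also controls the interaction between different scales, and no inductive construction is required.

\subsection{Implications for Machine Learning Theory}

The dynamics enter only through Lemma \ref{lemma moment}. The lower bound of Theorem \ref{theorem main} therefore holds, with the same target, for every training method under which $N(\mu_t)$ grows at most linearly. The architecture enters through Lemma \ref{lemma network}, which uses that a neuron depends on a single linear function of $x$. In this respect the method of \cite{EW} is more general, as it also covers multi-layer networks of bounded path norm. We do not know an equally simple explicit target for those models.

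\end{document}
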